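\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Nearest Neighbors from Few Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every set $X$ of $n$ points in $\ell_p^d$, $1\le p<\infty$, we determine how many coordinates of a query must be read to find an approximate nearest neighbor in $X$.
The answer is a parameter of $X$ that we call its star number.
The characterization holds for every approximation ratio $c$, up to a factor $1+\epsilon$ in the ratio and a factor $(c/\epsilon)^{O(1)}\log^2 n$ in the number of coordinates.
A single polynomial-time algorithm attains it on all data sets.
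For sets of bounded doubling dimension and spread $\Delta$ we also give a $(1+\epsilon)$-approximate data structure whose query time, for fixed $\epsilon$, is $O(\log\Delta\log\log\Delta)$, with no dependence on $d$.
\end{abstract}

\section{Introduction}

Nearest neighbor search in high dimensions usually begins by shrinking the query.
For a set $X\subseteq\R^d$ of $n$ points, the Johnson-Lindenstrauss lemma~\cite{JL} reduces the dimension to $O(\epsilon^{-2}\log n)$.
Indyk and Naor~\cite{IN} showed that when only the nearest neighbor matters, the doubling dimension of $X$ can take the place of $\log n$.
Sivertsen~\cite{Siv} carried this over to the fast transform $PHD$ of Ailon and Chazelle~\cite{AC}, and asked for sparser constructions.

The sparse factor $P$ looks at very few coordinates.
It can afford to because the randomized Hadamard transform $HD$ has made every difference of data points \emph{smooth}, that is, evenly spread over the coordinates.
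But $HD$ itself reads the whole query.
So do the embeddings known for doubling subsets of $\ell_1$~\cite{EMP}, and so does any search structure that evaluates a distance to the query~\cite{KL,HM}.
This leaves a basic question: given $X$, how much of the query has to be read at all?

The worst case is understood.
Herold, Nanongkai, Spoerhase, Varma and Wu~\cite{HNSVW} showed that for fixed $\epsilon$, about $n$ coordinates are sufficient and sometimes necessary.
This gives no saving when $n\ge d$, although particular sets allow far fewer coordinates.

The same question is studied as \emph{agnostic active regression}, where $X$ is a class of hypotheses and the coordinates of the query are labels.
Nearly tight worst-case bounds are known when $X$ is a linear subspace~\cite{CP,MMWY}, and importance sampling gives upper bounds for nonlinear classes~\cite{ACD}.
For binary classes there are general characterizations.
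Heged\H{u}s~\cite{Heg} treats queries that belong to $X$.
Hanneke and Yang~\cite{HY} treat the worst case over distributions on the coordinates, using a parameter they call the star number.
Closest to our aim, Price and Zhou~\cite{PZ} compete with the best algorithm for a given binary class and noise level.
They lose a logarithmic factor in the number of labels and a constant factor in the error, so their result does not reach ratios near $1$.

In this paper we answer the question for every finite $X\subseteq\ell_p^d$ and every approximation ratio.
We define a geometric star number $\sigma_c(X)$.
Any ratio slightly below $c$ requires about $\sigma_c(X)$ coordinates, and any ratio slightly above $c$ can be achieved with about $\sigma_c(X)\log^2n$ coordinates.
Smoothness and low linear dimension each force the star number to be small.
For doubling sets of bounded spread, the entire query time can be made independent of $d$.
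Unlike the embeddings above, our algorithms depend on $X$ and choose their coordinates adaptively.

\section{Preliminaries}

Fix $1\le p<\infty$ and write $\|\cdot\|$ for the $\ell_p$ norm.
All hidden constants, including those in exponents, depend only on $p$.
Throughout, $X\subseteq\R^d$ has $n\ge2$ points and $\epsilon\in(0,1/2]$.
Let $\dist(q)=\min_{x\in X}\|q-x\|$, and let $B(x,R)$ be a closed ball.
For $I\subseteq[d]$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere, and $\pi(I)=\sum_{i\in I}\pi_i$.
We often use
\begin{equation}\label{eq:mvt}
|a^p-b^p|\le p\max(a,b)^{p-1}|a-b|\qquad(a,b\ge0).
\end{equation}

\begin{definition}[Probes]
A point $x\in X$ is an \emph{$a$-approximate neighbor} of $q$ if $\|q-x\|\le a\dist(q)$.
A \emph{probe} reveals one coordinate of $q$.
An algorithm knows $X$ and may choose its probes adaptively and at random.
The query is any point of $\R^d$, fixed before the random choices are made.
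\end{definition}

\begin{definition}[Star number $\sigma_c$]
For $c>1$, a \emph{$c$-star} of size $m$ consists of a center $u\in\R^d$ and nonzero vectors $w_1,\dots,w_m$ with pairwise disjoint supports, such that
\[c^p\dist(u+w_j)^p\le\dist(u)^p+\|w_j\|^p\qquad\text{for all }j.\]
The \emph{star number} $\sigma_c=\sigma_c(X)$ is the largest size of a $c$-star.
\end{definition}

An algorithm that misses the support of $w_j$ mistakes $u+w_j$ for $u$.
The right-hand side is roughly the cost of the answer it then gives, and the inequality says that this answer is off by a factor $c$.
Taking $u=x$ and $w_1=y-x$ for distinct $x,y\in X$ shows that $\sigma_c\ge1$.

\begin{definition}[Doubling constant and spread]
The \emph{doubling constant} $\lambda$ is the least integer such that every set $X\cap B(x,R)$ with $x\in X$ lies in a union of $\lambda$ balls of radius $R/2$ centered in $X$.
The \emph{spread} of $X$ is its diameter divided by its smallest nonzero distance.
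\end{definition}

\section{Nearest Neighbors from Few Coordinates}

Our main result is the following.

\begin{theorem}[The star number determines the number of probes]\label{thm:main}
Let $c\ge1+\epsilon$.
\begin{enumerate}
\item If an algorithm returns a $(1-\epsilon)c$-approximate neighbor of every query with probability at least $2/3$, then on some query its expected number of probes is at least
\[\tfrac23\,\sigma_c(X)-(4/\epsilon)^p.\]
\item There is an algorithm that, given $X$, $c$ and $\epsilon$, for every query and with probability at least $9/10$, returns a $(1+\epsilon)c$-approximate neighbor after at most
\[(c/\epsilon)^{O(1)}\,\sigma_c(X)\log^2n\]
probes.
\end{enumerate}
\end{theorem}

The algorithm is not told $\sigma_c(X)$ or $\dist(q)$.
It solves $(c/\epsilon)^{O(1)}\log n$ linear programs with $O(nd)$ variables and constraints, and otherwise uses a number of operations on reals that is polynomial in $n$, $d$ and $c/\epsilon$.
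Applying both parts with $c=a/(1-\epsilon)$ and rescaling $\epsilon$ shows that it competes with every algorithm tailored to $X$.

\begin{corollary}[Optimality on every data set]
Suppose that some algorithm for $X$ finds an $a$-approximate neighbor of every query with probability $2/3$, using $Q\ge1$ probes.
Then the algorithm above finds a $(1+\epsilon)a$-approximate neighbor with probability $9/10$, using $(a/\epsilon)^{O(1)}Q\log^2n$ probes.
\end{corollary}

For doubling sets we can also bound time and space, counting real numbers and operations on them at unit cost.

\begin{theorem}[Doubling sets]\label{thm:doubling}
Let $X$ have doubling constant $\lambda$ and spread at most $\Delta$, where $\Delta\ge4$.
For some
\[\tau=\lambda^{O(\log(2/\epsilon))}\log\Delta\log\log\Delta\]
there is a randomized data structure of size $n\tau$ that, for each query, returns a $(1+\epsilon)$-approximate neighbor in time $\tau$ with probability at least $9/10$.
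\end{theorem}

Most of the work is in the upper bound of Theorem~\ref{thm:main}.
We split the query into a \emph{visible} part, whose coordinates lie below known thresholds, and a \emph{hidden} part.
Sampling estimates all distances from the visible part to $X$ (Section~\ref{sec:visible}).
These estimates tell us on which sets of coordinates the hidden part could change the answer.
If the star number is small, a measure of small total mass gives substantial weight to all such sets (Section~\ref{sec:cover}).
We raise the thresholds according to this measure.
Either the visible part grows, which cannot happen often, or the hidden part is harmless (Section~\ref{sec:refine}).
A halving argument then turns the resulting additive error into a relative one (Section~\ref{sec:halving}).
Three routine sampling lemmas are proved in the appendix.

\subsection{Lower bound}

Consider a $c$-star and let $I_j$ be the support of $w_j$.
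Call $j$ \emph{heavy} for $x\in X$ if $\|(x-u)_{I_j}\|>\frac\epsilon4\|x-u\|$.
Since the $I_j$ are disjoint, at most $(4/\epsilon)^p$ indices are heavy for any one $x$.

\begin{lemma}\label{lm:heavy}
Let $c\ge1+\epsilon$.
If $j$ is not heavy for $x$, then $x$ is neither a $(1-\epsilon)c$-approximate neighbor nor an exact nearest neighbor of $u+w_j$.
\end{lemma}
\begin{proof}
Write $v=x-u$, $w=w_j$, $I=I_j$ and $R=(\|w\|^p+\|v\|^p)^{1/p}$.
Then $R>0$ and $R\ge c\dist(u+w)$.
The distance $\|w-v\|$ is the $\ell_p$ norm of the pair $(\|w-v_I\|,\|v-v_I\|)$.
Each entry of this pair is within $\|v_I\|\le\epsilon R/4$ of the corresponding entry of $(\|w\|,\|v\|)$.
Hence $\|w-v\|\ge(1-\epsilon/2)R$, which is larger than both $(1-\epsilon)R$ and $R/c$.
\end{proof}

The rest is the block sensitivity argument of Nisan~\cite{Nis}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Take a star of size $m=\sigma_c$, and let $Q$ be the expected number of probes on the query $u$.
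Fix the random choices of the algorithm.
Its run on $u+w_j$ equals its run on $u$, unless the latter probes $I_j$.
So by Lemma~\ref{lm:heavy} it succeeds on $u+w_j$ only if the run on $u$ probes $I_j$ or returns a point for which $j$ is heavy.
Summing over $j$ and taking expectations gives $2m/3\le Q+(4/\epsilon)^p$.
\end{proof}

\subsection{Critical sets}

We next put the star condition in a form that is additive over coordinates.
Let $c\ge1+\epsilon$ and set
\[\gamma=c^p,\qquad\Gamma=\max_{s\in\R}\big(|s|^p-\gamma|s-1|^p\big),\qquad\Lambda=\gamma+\Gamma.\]
The maximized expression equals $1$ at $s=1$, and it is positive only if $|s|<c/(c-1)\le2/\epsilon$.
So the maximum is attained at some $s_0\ne0$, and $\Lambda=(c/\epsilon)^{O(1)}$.

\begin{definition}
A set $I\subseteq[d]$ is \emph{critical} at $u\in\R^d$ if some $y\in X$ satisfies
\[\Lambda\|(y-u)_I\|^p>\gamma\|y-u\|^p-\dist(u)^p.\]
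\end{definition}

\begin{lemma}\label{lm:critical}
For all $u,y\in\R^d$ and every $w$ supported in $I$,
\begin{equation}\label{eq:key}
\gamma\|u+w-y\|^p-\|w\|^p\ \ge\ \gamma\|y-u\|^p-\Lambda\|(y-u)_I\|^p.
\end{equation}
Moreover, at most $\sigma_c$ pairwise disjoint sets are critical at any one point $u$.
\end{lemma}
\begin{proof}
With $v=y-u$ we have $\|w-v\|^p=\|v\|^p-\|v_I\|^p+\|w-v_I\|^p$.
The definition of $\Gamma$, applied in each coordinate, gives $\|w\|^p-\gamma\|w-v_I\|^p\le\Gamma\|v_I\|^p$.
This proves \eqref{eq:key}, with equality for $w=s_0v_I$.

Suppose $y$ shows that $I$ is critical.
Then $v_I\ne0$, because $\gamma\|v\|^p\ge\dist(u)^p$.
By the equality case, $w=s_0v_I$ satisfies $\gamma\dist(u+w)^p-\|w\|^p<\dist(u)^p$.
So disjoint critical sets give a $c$-star with center $u$.
\end{proof}

\subsection{The visible part of the query}\label{sec:visible}

Until the end of Section~\ref{sec:refine} we fix a reference point $z\in X$ and translate so that $z=0$.
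Let $r=\|q\|$, which the algorithm does not know.
For a parameter $\beta\in(0,1)$ to be fixed later, let
\[\xi=\frac{\beta}{2^{p+3}\gamma}.\]

\begin{definition}
An \emph{envelope} of \emph{load} $L\ge1$ is a vector $E\in\R_{\ge0}^d$ with $\sum_iE_i\le Lr^p$.
Coordinate $i$ is \emph{visible} if $|q_i|^p\le E_i$, and \emph{hidden} otherwise.
The \emph{visible part} $u$ of $q$ is obtained by setting the hidden coordinates to zero.
\end{definition}

The algorithm never writes down $u$, but one probe reveals any coordinate of it.

\begin{lemma}[Estimation]\label{lm:estimate}
Given an envelope and its load $L$, and $\delta\in(0,1/2)$, one can use $O(L\xi^{-p-2}\log(n/\delta))$ probes to compute numbers $S\ge0$ and $D(y)\ge0$, $y\in X$, such that with probability at least $1-\delta$
\begin{equation}\label{eq:est}
\|u\|^p\le S\le6r^p,\qquad\big|D(y)-\|u-y\|^p\big|\le\xi V_y\quad\text{for all }y\in X,
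\end{equation}
where $V_y=S+\|y\|^p$.
\end{lemma}

Let $x\in X$ minimize $D$, and let $\ell=D(x)$.
We record two consequences of \eqref{eq:est}.
Since $0\in X$, a nearest neighbor of $u$ has norm at most $2\|u\|$, so
\begin{equation}\label{eq:ell}
\ell\le\dist(u)^p+(1+2^p)\xi S.
\end{equation}
Also $\|u-x\|^p\le D(0)+\xi V_x\le2S+\xi\|x\|^p$, which gives $\|x\|^p\le2^p(3S+\xi\|x\|^p)$.
As $2^p\xi\le1/2$, we get
\begin{equation}\label{eq:x}
\|x\|=O(r),\qquad\|u-x\|^p\le\ell+O(\xi r^p).
\end{equation}

The next lemma is used to enlarge an envelope.

\begin{lemma}[Threshold]\label{lm:threshold}
Let $\pi\in\R^d_{\ge0}$ have total mass $\pi([d])\ge1$, and let $\theta\in(0,1)$, $\delta\in(0,1/2)$.
With $O(\pi([d])\theta^{-1}\log(1/\delta))$ probes one can find $\rho\ge0$ such that with probability at least $1-\delta$
\[\rho\le4r^p/\theta,\qquad\pi\big(\{i:|q_i|^p>\rho\pi_i\}\big)\le\theta.\]
\end{lemma}

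\subsection{Covering bound}\label{sec:cover}

Given the estimates, consider the linear program that minimizes $\pi([d])$ over $\pi\in\R^d_{\ge0}$ subject to
\begin{equation}\label{eq:lp}
\Lambda\|y_I\|^p\le\gamma D(y)-\ell+\big(\beta+\pi(I)\big)V_y\qquad\text{for all }y\in X,\ I\subseteq[d].
\end{equation}
Since $\gamma D(y)\ge\ell$, the constraints for $y=0$ hold trivially, and $\pi_i=\Lambda$ is feasible.
The constraints for one $y$ are together equivalent to
\[\sum_i\max\big(0,\ \Lambda|y_i|^p-\pi_iV_y\big)\le\gamma D(y)-\ell+\beta V_y,\]
so the program can be written with $O(nd)$ variables and constraints.
Solving it takes no probes.
The following lemma is the only place where the star number enters the upper bound.

\begin{lemma}[Covering bound]\label{lm:cover}
If \eqref{eq:est} holds, the optimum of \eqref{eq:lp} is $O(\Lambda^{p+1}\beta^{-p}\sigma_c)$.
\end{lemma}
\begin{proof}
For $y\ne0$ write the constraint as $\pi(I)\ge g(y,I)$, where
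\[g(y,I)=\frac{\Lambda\|y_I\|^p-\gamma D(y)+\ell}{V_y}-\beta\ \le\ \Lambda.\]
By duality the optimum equals $\sum\mu(y,I)g(y,I)$ for some weights $\mu(y,I)\ge0$ such that, for each coordinate $i$, the pairs with $i\in I$ have total weight at most $1$.
We may assume that only pairs with $g(y,I)>0$ carry weight.
Let $W$ be the total weight, so that the optimum is at most $\Lambda W$.

We have $\gamma\xi+(1+2^p)\xi\le\beta/2$.
Hence by \eqref{eq:est} and \eqref{eq:ell}, every pair of positive weight satisfies
\begin{equation}\label{eq:slack}
\Lambda\|y_I\|^p>\gamma\|y-u\|^p-\dist(u)^p+\tfrac\beta2V_y.
\end{equation}
We use the slack in \eqref{eq:slack} to extract many disjoint sets that are critical at $u$.

Define $\zeta$ by $2p(4\zeta)^{1/p}\Lambda=\beta/2$.
It suffices to prove $W\le3\sigma_c/\zeta$, so assume $W\ge1/\zeta$.
Draw $m=\lfloor\zeta W\rfloor$ independent pairs $(y_j,I_j)$ from the distribution $\mu/W$.
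Let $I_j'$ consist of the elements of $I_j$ that lie in no other drawn set.
The sets $I_j'$ are pairwise disjoint.

A given coordinate lies in a given drawn set with probability at most $1/W$.
Fix $j$ and drop it from the notation.
Then
\[\E\big[\|y_{I\setminus I'}\|^p\,\big|\,y,I\big]\le\tfrac mW\|y\|^p\le\zeta\|y\|^p,\qquad\E\|u_I\|^p\le\tfrac1W\|u\|^p\le\zeta S.\]
By Markov's inequality, with probability at least $1/2$ both $\|y_{I\setminus I'}\|^p$ and $\|u_I\|^p$ are at most $4\zeta V_y$.
In that case $\|(y-u)_{I'}\|\ge\|y_I\|-2(4\zeta V_y)^{1/p}$.
Since $\|y_I\|^p\le V_y$, inequality \eqref{eq:mvt} gives
\[\Lambda\|(y-u)_{I'}\|^p\ge\Lambda\|y_I\|^p-2p(4\zeta)^{1/p}\Lambda V_y=\Lambda\|y_I\|^p-\tfrac\beta2V_y.\]
By \eqref{eq:slack}, $I'$ is then critical at $u$.

So some outcome yields at least $m/2$ disjoint critical sets.
Lemma~\ref{lm:critical} gives $m\le2\sigma_c$, and therefore $\zeta W\le2\sigma_c+1\le3\sigma_c$.
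\end{proof}

\subsection{Refinement bound}\label{sec:refine}

Set $\theta=\beta^p$ and $T=\lceil1/\xi\rceil$.
The procedure \textsc{Refine}$(z)$ starts with $E=0$ and $L=1$, and for $t=0,\dots,T$ does the following.
\begin{enumerate}
\item Apply Lemma~\ref{lm:estimate} to the current visible part $u_t$.
Call the estimates $D_t$, and let $x_t$ minimize $D_t$.
\item Solve \eqref{eq:lp}.
Obtain $\pi$ by adding to the solution the probability vector with entries $|(x_t)_i|^p/\|x_t\|^p$, or any probability vector if $x_t=0$.
\item Find $\rho$ by Lemma~\ref{lm:threshold}.
Add $\rho\pi$ to $E$, and add $4\pi([d])/\theta$ to $L$.
\end{enumerate}
It returns $x_t$ for the index $t<T$ that minimizes $D_{t+1}(0)-D_t(0)$.
This choice of a round with little progress is the usual energy increment argument.

\begin{lemma}[Refinement bound]\label{lm:refine}
Let $\beta$ be a sufficiently small constant times $\epsilon^p$.
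For any $z\in X$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$, \textsc{Refine}$(z)$ makes at most $(c/\epsilon)^{O(1)}\sigma_c\log(n/\delta)$ probes and returns $x\in X$ with
\[\|q-x\|\le c\dist(q)+\tfrac{\epsilon}{28}\|q-z\|.\]
\end{lemma}
\begin{proof}
Run each sampling step with failure probability $\delta/(2T+2)$, and assume that none fails.
Then $E$ is always an envelope of load $L$.
By Lemma~\ref{lm:cover} every $\pi$ has mass at most $(c/\epsilon)^{O(1)}\sigma_c$.
The same bound follows for $L$, and the bound on the probes follows from Lemmas~\ref{lm:estimate} and~\ref{lm:threshold}.

The envelope only grows, so a visible coordinate stays visible.
Hence $\|u_{t+1}-u_t\|^p=\|u_{t+1}\|^p-\|u_t\|^p$, and these increments sum to at most $r^p$.
By \eqref{eq:est}, $D_{t+1}(0)-D_t(0)$ is within $12\xi r^p$ of the increment.
So for the chosen round $t$, the vector $e=u_{t+1}-u_t$ satisfies
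\begin{equation}\label{eq:e}
\|e\|^p\le(1/T+24\xi)r^p\le25\xi r^p,\qquad\text{and so}\qquad c\|e\|=O(\beta^{1/p}r).
\end{equation}

Let $u,x,D,\ell,\pi$ refer to this round, and let $I$ be the set of coordinates that are still hidden after it.
Then $u_I=0$, and $\pi(I)\le\theta$ by Lemma~\ref{lm:threshold}.
Put $w=q_I$ and $q'=u+w=q-e$.
We show that $x$ is a good answer for $q'$.

Let $y$ be a nearest neighbor of $q'$.
Then $\|y\|\le2\|q'\|\le2r$, so $V_y=O(r^p)$.
Applying \eqref{eq:key}, then \eqref{eq:est} and \eqref{eq:lp}, we get
\begin{align*}
\gamma\dist(q')^p-\|w\|^p&\ge\gamma\|y-u\|^p-\Lambda\|y_I\|^p\\
&\ge\ell-(\gamma\xi+\beta+\theta)V_y\ \ge\ \ell-O(\beta r^p).
\end{align*}
On the other hand, step 2 ensures $\|x_I\|^p\le\pi(I)\|x\|^p$, so $\|x_I\|=O(\beta r)$ by \eqref{eq:x}.
Using \eqref{eq:x} again, together with \eqref{eq:mvt},
\[\|q'-x\|^p\le\|u-x\|^p+\|w-x_I\|^p\le\ell+\|w\|^p+O(\beta r^p).\]
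The two bounds give $\|q'-x\|^p\le c^p\dist(q')^p+O(\beta r^p)$.
Taking $p$-th roots and returning to $q$,
\[\|q-x\|\le c\dist(q)+(1+c)\|e\|+O(\beta^{1/p}r).\]
By \eqref{eq:e} the last two terms are $O(\beta^{1/p}r)$, which is at most $\epsilon r/28$ for our choice of $\beta$.
\end{proof}

\subsection{From additive to relative error}\label{sec:halving}

Simply iterating \textsc{Refine} would take a number of calls that grows with the spread.
We avoid this by choosing each reference point in the densest part of the remaining candidates, as in the ring separators used for doubling metrics~\cite{HM}.
We also need to compare two given points.
This is done by importance sampling, as in~\cite{CHW,HNSVW}.

\begin{lemma}[Comparison]\label{lm:compare}
Let $y\ne y'$ and $\eta,\delta\in(0,1/2)$.
By probing $O(\eta^{-\max(2,p)}\log(1/\delta))$ coordinates, drawn independently from a distribution that depends only on $y$ and $y'$, one can select $x\in\{y,y'\}$ such that with probability at least $1-\delta$
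\[\|q-x\|\le\min\big(\|q-y\|,\|q-y'\|\big)+\eta\|y-y'\|.\]
Given $\|y-y'\|$ and the sampled coordinates of $y$ and $y'$, the time is linear in the number of probes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Start with $Y=X$ and an empty list.
While $|Y|\ge2$, do the following.
\begin{enumerate}
\item Among the balls centered in $X$ that contain more than half of $Y$, let $B(z,R)$ have the smallest radius.
\item Let $x$ be the output of \textsc{Refine}$(z)$ with $\delta=1/(20n)$, and add $x$ to the list.
\item Replace $Y$ by $Y\cap B(x,\|x-z\|/3)$.
\end{enumerate}
At the end, add the remaining point of $Y$, if there is one.

Each iteration at least halves $Y$.
This is clear if $x=z$.
Otherwise, suppose that the ball in step 3 contained more than half of $Y$.
Then $R\le\|x-z\|/3$ by minimality, so this ball is disjoint from $B(z,R)$, and the two cannot both contain a majority.
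Hence there are at most $\log_2n$ calls to \textsc{Refine}, and all of them succeed with probability at least $19/20$.

In that case the list contains a $(1+\epsilon/3)c$-approximate neighbor.
To see this, let $x^*$ be a nearest neighbor of $q$.
If $x^*$ is never removed from $Y$, it is on the list.
Otherwise consider the iteration that removes it.
There $\|x-z\|<3\|x-x^*\|\le6\|q-x\|$, so $\|q-z\|\le7\|q-x\|$.
Lemma~\ref{lm:refine} gives
\[\|q-x\|\le c\dist(q)+\tfrac\epsilon4\|q-x\|,\]
and the claim follows.

It remains to choose from a list of $m\le\log_2n+1$ points.
Run a knockout tournament with $h=\lceil\log_2m\rceil$ rounds, using Lemma~\ref{lm:compare} with $\eta=\epsilon/(20h)$ and $\delta=1/(20m)$.
Since $\|y-y'\|\le\|q-y\|+\|q-y'\|$, a successful comparison loses a factor of at most $(1+\eta)/(1-\eta)\le1+3\eta$.
So with probability at least $19/20$ the tournament loses at most $(1+3\eta)^h\le1+\epsilon/2$, and its winner is a $(1+\epsilon)c$-approximate neighbor.
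The tournament uses $m(h/\epsilon)^{O(1)}\le\epsilon^{-O(1)}\log^2n$ probes.
\end{proof}

For $p=1$ we can take $s_0=1$.
The points $u$ and $u+w_j$ of the stars built in Lemma~\ref{lm:cover} then take each coordinate from $q$ or from a data point.
Theorem~\ref{thm:main} therefore also holds in the Hamming cube, with data, queries and the points $u$, $u+w_j$ all restricted to $\{0,1\}^d$.
This is binary active learning with fixed adversarial labels.

\subsection{Smooth sets and doubling sets}

Several familiar reasons for sampling to succeed are bounds on the star number.

\begin{lemma}\label{lm:examples}
Let $c\ge1+\epsilon$.
\begin{enumerate}
\item Always $\sigma_c\le n(4/\epsilon)^p$.
\item If $\|x-y\|_\infty\le s\|x-y\|$ for all $x,y\in X$, then $\sigma_c=O(ds^p/\epsilon^p)$.
\item If $p=2$ and $X$ lies in an affine subspace of dimension $k$, then $\sigma_c=O(k/\epsilon^2)$.
\end{enumerate}
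\end{lemma}
\begin{proof}
Take a $c$-star and let $y_j$ be a nearest neighbor of $u+w_j$.
By Lemma~\ref{lm:heavy}, $j$ is heavy for $y_j$, which proves the first claim.

Let $x$ be a nearest neighbor of $u$.
All but $(8/\epsilon)^p$ indices satisfy $\|(x-u)_{I_j}\|\le\frac\epsilon8\|x-u\|$.
For these, since $\|x-u\|\le\|y_j-u\|$,
\[\|(y_j-x)_{I_j}\|>\tfrac\epsilon8\|y_j-u\|\ge\tfrac\epsilon{16}\|y_j-x\|.\]
In the second case this forces $|I_j|s^p\ge(\epsilon/16)^p$, while $\sum_j|I_j|\le d$ and $ds^p\ge1$.
In the third case, take a $d\times k$ matrix with orthonormal columns whose span contains $X-x$.
Its rows in $I_j$ have total squared norm at least $(\epsilon/16)^2$, while all its rows have total squared norm $k$.
\end{proof}

For $p=2$, the transform $HD$ achieves $s^2=O(\log(nd)/d)$ with high probability~\cite{AC}.
It therefore brings the star number of any set down to $O(\epsilon^{-2}\log(nd))$.

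The lemma also shows that some dependence on $n$ is needed in Theorem~\ref{thm:main}.
The rows of a Hadamard matrix have $s^p=2/d$, and hence star number $O(\epsilon^{-p})$.
Yet a query that equals one of the rows must be identified exactly, and each probe reveals one bit, so $\Omega(\log n)$ probes are necessary.

For doubling sets we descend through a hierarchy of nets as in~\cite{KL}, using comparisons in place of distances.
The algorithm cannot tell when it has reached the scale $\dist(q)$.
It continues past that scale, and the errors it makes there form a geometric series.

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
Scale $X$ so that its smallest distance is $1$, and let $\eta=\epsilon/6$ and $i_0=\lceil\log_2\Delta\rceil$.
For $-2\le i\le i_0$ let $N_i$ be a maximal $\eta2^i$-separated subset of $X$, and for $x\in X$ let
\[C_i(x)=\{x\}\cup\big(N_i\cap B(x,8\cdot2^i)\big).\]
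Applying the doubling property repeatedly shows that these sets have size at most some $K=\lambda^{O(\log(2/\epsilon))}$.
For every $i$, every $x$ and every pair in $C_i(x)$, store independent samples for Lemma~\ref{lm:compare}, with accuracy $\eta/(16K)$ and failure probability $1/(10K(i_0+3))$.

A query starts at an arbitrary point $x_{i_0+1}\in X$.
For $i=i_0,\dots,-2$ it scans $C_i(x_{i+1})$, comparing each point with the current winner, and calls the last winner $x_i$.
It returns $x_{-2}$.
Since $\lambda\ge2$, powers of $1/\epsilon$ are absorbed in $\tau$, and the time and space are as claimed.

No stored sample is used twice, so all comparisons succeed with probability at least $9/10$.
Then $x_i$ is at most $\eta2^i$ farther from $q$ than the best point of $C_i(x_{i+1})$.
In particular
\begin{equation}\label{eq:drift}
\|q-x_i\|\le\|q-x_{i+1}\|+\eta2^i.
\end{equation}
Let $x^*$ be a nearest neighbor of $q$, at distance $r^*$.
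We claim that
\begin{equation}\label{eq:level}
\|q-x_i\|\le r^*+2\eta2^i\qquad\text{if }i=i_0\text{ or }2^i\ge r^*.
\end{equation}
It is enough that $C_i(x_{i+1})$ contains the point of $N_i$ closest to $x^*$.
For $i=i_0$ it contains all of $N_i$.
For smaller $i$, induction gives $\|x_{i+1}-x^*\|\le2r^*+4\eta2^i\le6\cdot2^i$, which suffices.

If $r^*\le1/4$, then \eqref{eq:level} gives $\|x_{-2}-x^*\|<1$, so the output is $x^*$.
Otherwise apply \eqref{eq:level} at $j=\min(i_0,\lceil\log_2r^*\rceil)$ and \eqref{eq:drift} at the lower levels.
The output is at distance at most $r^*+3\eta2^j\le(1+\epsilon)r^*$.
\end{proof}

Neither the dependence on $\Delta$ nor that on $\lambda$ can be dropped.
The set $\{0\}\cup\{2^ie_i:1\le i\le m\}$ has doubling constant at most $3$ and spread at most $2^m$.
Its nonzero points form a $c$-star with center $0$ for every $c$.
So $\Omega(\log\Delta)$ probes can be necessary, and $\log\Delta$ cannot be replaced by $\log n$.

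Next take a complete $b$-ary tree of depth $h$, with one coordinate for each edge.
Map each leaf to the vector that equals $2^{-i}$ on the $i$-th edge of its path from the root, and zero elsewhere.
The leaves form an ultrametric whose distinct distances differ by factors of at least $2$, so $\lambda\le b$.
They all have the same norm, which is at most $1$.
Hence the center $0$ and the vectors $2^{-h}e_j$, for the $b^h$ leaf edges $j$, form a $c$-star whenever $2^{-hp}\ge c^p-1$.
With $c=(1+\epsilon)/(1-\epsilon)$, Theorem~\ref{thm:main} shows that ratio $1+\epsilon$ requires $b^{\Omega(\log(1/\epsilon))}$ probes, for all sufficiently large $b$ and small $\epsilon$.

\section{Conclusion and future work}

We have shown that stars are essentially the only obstacle to finding nearest neighbors from a few coordinates of the query.
The smoothness that fast embeddings create with a Hadamard transform is one way to exclude large stars.
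When the data has none to begin with, most of the query need never be read, and for doubling sets the ambient dimension disappears from the running time.

The general algorithm is economical in probes, but its running time is polynomial in $n$ and $d$.
It would be interesting to obtain a query time close to $\sigma_c(X)$ with polynomial space.
We have not optimized the exponent of $c/\epsilon$, and we do not know whether $\log^2n$ can be lowered to $\log n$.
Finally, we leave open the corresponding characterization for non-adaptive probes.
It would describe how many columns of a nearest neighbor preserving matrix for $X$ must be nonzero.

\section{Appendix: Properties of the estimators}

\begin{proof}[Proof of Lemma~\ref{lm:estimate}]
Let $\bar E=\sum_iE_i$.
If $\bar E=0$ then $u=0$, and we take $S=0$ and $D(y)=\|y\|^p$.
Otherwise let $\kappa=\bar E/L\le r^p$ and $h=\xi/(p2^p)$.

Fix $y$ and put $A=\kappa+\|u\|^p+\|y\|^p$.
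We have $\|u-y\|^p=\|y\|^p+\sum_if_i$, where $f_i=|u_i-y_i|^p-|y_i|^p$.
Let $f_i'=f_i$ if $|u_i|>h|y_i|$, and $f_i'=0$ otherwise.
In the second case $|f_i|\le\frac\xi2|y_i|^p$ by \eqref{eq:mvt}.
So replacing $f$ by $f'$ changes the sum by at most $\xi A/2$.
Moreover
\[|f_i'|\le(2/h)^p|u_i|^p\le(2/h)^pE_i,\qquad\sum_i|f_i'|\le(\|u\|+\|y\|)^p\le2^pA.\]

Draw $i$ with probability $E_i/\bar E$ and let $Z=f_i'\bar E/E_i$.
One probe determines $Z$.
We have $\E Z=\sum_if_i'$ and $|Z|=O(\xi^{-p}LA)$, and therefore $\E Z^2=O(\xi^{-p}LA^2)$.
By Bernstein's inequality, the mean of $O(L\xi^{-p-2}\log(n/\delta))$ independent copies is within $\xi A/2$ of $\E Z$, except with probability $\delta/n$.
Let $D(y)$ be $\|y\|^p$ plus this mean, or $0$ if that is negative.
The same probes serve all $y$, so with probability at least $1-\delta$
\[\big|D(y)-\|u-y\|^p\big|\le\xi\big(\kappa+\|u\|^p+\|y\|^p\big)\qquad\text{for all }y\in X.\]
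Set $S=2(\kappa+D(0))$.
The case $y=0$ gives $\kappa+\|u\|^p\le S\le3(\kappa+\|u\|^p)\le6r^p$, and \eqref{eq:est} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:threshold}]
Let $M=\pi([d])$.
Draw $i$ with probability $\pi_i/M$ and let $Z=|q_i|^p/\pi_i$.
Then $\E Z\le r^p/M$, so $\Pr[Z>4r^p/\theta]\le\theta/(4M)$.
Let $\rho_0\ge0$ be the least number with $\Pr[Z>\rho_0]\le\theta/M$.
Then $\Pr[Z\ge\rho_0]\ge\theta/M$.

Let $\rho$ be the $k$-th largest of $\lceil2kM/\theta\rceil$ independent copies of $Z$.
The expected number of copies above $4r^p/\theta$ is at most $3k/4$, and the expected number that are at least $\rho_0$ is at least $2k$.
For a suitable $k=O(\log(1/\delta))$, Chernoff bounds give $\rho_0\le\rho\le4r^p/\theta$ with probability at least $1-\delta$.
This implies both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:compare}]
Let $v=y-y'$.
Draw $i$ with probability $|v_i|^p/\|v\|^p$ and let
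\[Z=\big(|q_i-y_i|^p-|q_i-y_i'|^p\big)\,\|v\|^p/|v_i|^p,\]
so that $\E Z=\|q-y\|^p-\|q-y'\|^p$.
Let $R\ge R'$ be the two distances from $q$, and let $m_i=\max(|q_i-y_i|,|q_i-y_i'|)$.
Then $\sum_im_i^p\le2R^p$, and $|Z|\le p\|v\|^p(m_i/|v_i|)^{p-1}$ by \eqref{eq:mvt}.
With $p'=p/(p-1)$, and $p'=\infty$ for $p=1$, it follows that
\[\|Z\|_{L_{p'}}\le2p\|v\|R^{p-1}.\]

Let $a=\min(2,p')$.
The von Bahr--Esseen inequality~\cite{vBE} states that $\E|\sum_jY_j|^a\le2\sum_j\E|Y_j|^a$ for independent centered $Y_j$ and $1\le a\le2$.
So the mean of $N$ copies of $Z$ differs from $\E Z$ by $O(N^{-1/\max(2,p)}\|v\|R^{p-1})$ in $L_a$.
For a suitable $N=O(\eta^{-\max(2,p)})$, the error is at most $\eta\|v\|R^{p-1}$ with probability at least $3/4$.
The median of $O(\log(1/\delta))$ such means has this accuracy with probability at least $1-\delta$.

Select $y$ if the median is negative, and $y'$ otherwise.
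If $R-R'\le\eta\|v\|$, either choice is correct.
If not, then $|\E Z|=R^p-R'^p\ge R^{p-1}(R-R')>\eta\|v\|R^{p-1}$, so the median has the sign of $\E Z$.
\end{proof}

\end{document}
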